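\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Ot}{\widetilde O}
\renewcommand{\t}{^{\mathsf T}}
\newcommand{\cCG}{{\tt cCG}}
\newcommand{\Lift}{{\tt Lift}}
\newcommand{\cLift}{{\tt cLift}}
\newcommand{\Red}{\mathtt{Red}}

\title{A cooperative lifting method for linear systems:\\
multithread solution with short words and three barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cooperative conjugate gradient method of Bhaya, Bliman, Niedu and Pazos, $p$ agents solve a system $Ax=b$ of size $n$ with $n/p$ matrix--vector products and $O(n)$ stored numbers each. That guarantee assumes exact arithmetic and involves about $2n/p$ synchronization barriers. This paper proves a corresponding guarantee in finite precision, with three barriers in all. Let $A$ be any polynomially conditioned matrix with $m$ nonzero entries, not necessarily symmetric. For $p\le\sqrt n$ and any fixed $\eta>0$, a randomized method reaches inverse polynomial accuracy in multithread time $\Ot(mn/p+np^{2+\eta})$, counted in bit operations. Each agent makes $O(n/p)$ products on words of polylogarithmic length, and the memory is $\Ot(n)$ bits per agent. Kelner's recent bound of $\Ot(mn)$ bit operations can thus be divided among agents that almost never communicate. For $m=O(n)$, the time is $\Ot(n^{5/3+\eta})$ with $n^{1/3}$ agents. Run on one processor, the method needs $O(\sqrt n)$ passes over $A$ and $\Ot(n^{3/2})$ bits of memory.
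\end{abstract}

\section{Introduction}

Several threads, or agents, can cooperate on a linear system $Ax=b$ without dividing the matrix among them. Each agent multiplies the whole of $A$ by vectors of its own, and the agents pool what they learn. Such a scheme is judged by the time each agent spends, by the memory it needs, and by the number of barriers at which the agents wait for one another.

Bhaya, Bliman, Niedu and Pazos \cite{BBNP} analysed a scheme of this type for a symmetric positive definite matrix of size $n$. Their cooperative conjugate gradient method (\cCG) is a form of O'Leary's block conjugate gradient method \cite{OL}. Their main theorem states that, generically and in exact arithmetic, each of $p$ agents performs
\begin{equation}\label{old}
N(p)=\frac{n^3}{p}+6n^2+\frac{n(p+1)(2p+1)}{3}
\end{equation}
multiplications, which is of order $n^{7/3}$ for the best $p$. If $A$ has $m$ nonzero entries, the first term becomes $mn/p$. An agent makes $n/p$ products with $A$, stores $O(n)$ numbers, and meets two barriers per iteration. The small memory distinguishes this result from parallel inversion \cite{PR}, which is faster on dense matrices but stores $n^2$ numbers. The number of products is optimal up to logarithmic factors \cite{BHSW}.

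Over a finite field, nearly all the barriers can be removed by Coppersmith's block Wiedemann method \cite{Cop,Kal}. The assumption of exact arithmetic is harder to remove over the reals. Peng and Vempala \cite{PV} analysed a block Krylov method in finite precision, and Nie \cite{Nie} sharpened their analysis. With $p$ Krylov sequences these methods use numbers of at least about $n/p$ bits. A sequence then costs $m(n/p)^2$ bit operations, and the total memory is of order $n^2$ bits whatever the value of $p$. Recently Kelner \cite{Kel} showed that a system of condition number $\kappa$ can be solved to accuracy $\epsilon$ with a total of $\Ot(mn\log(\kappa/\epsilon))$ bit operations. This is the finite precision counterpart of the case $p=1$ of \eqref{old}.

The present paper treats the case of many agents. For polynomially conditioned systems, $p\le\sqrt n$ and any fixed $\eta>0$, it replaces \eqref{old} by
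\begin{equation}\label{new}
\Ot\Big(\frac{mn}{p}+np^{2+\eta}\Big)\quad\text{bit operations, with three barriers.}
\end{equation}
An agent still makes $O(n/p)$ products, and the memory is $\Ot(n)$ bits per agent. No symmetry or genericity is assumed, and the term $6n^2$, which prevents any gain from \cCG\ on very sparse matrices, is gone. To our knowledge, no earlier finite precision method for general sparse systems runs in time $n^{2-c}$, with $c>0$, using a bounded number of barriers. Nor do we know one that uses only $n^{1-c}$ passes over $A$ and $n^{2-c}$ bits of memory. Both are obtained here. For $p>\sqrt n$ the method remains correct, but its words grow to about $p^2/n$ bits.

Several ingredients come from earlier work. Each agent runs Dixon's lifting \cite{Dix} on a perturbed matrix that is congruent to the identity, so that no modular inverse is needed. We understand this perturbation to be the idea behind Kelner's bound, and claim no credit for it. The pattern of independent sequences followed by one reconstruction is Coppersmith's. Lattice reduction was used to shorten a single lifting by Bright and Storjohann \cite{BS}. Our lattice is modelled on the classical part of Regev's factoring algorithm \cite{Reg}, where the threshold $\sqrt n$ also appears, and our test vectors adapt the small-bias construction of Naor and Naor \cite{NN}. The main point added here is that $p$ independent liftings, each $p$ times too short to determine its own solution, together determine an accurate solution of $Ax=b$, and that $\Ot(n)$ bits from each are enough to combine them.

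Section \ref{s2} recalls lifting for one agent. Section \ref{s3} states the cooperative method and proves it correct. The main theorem, on execution time, is in Section \ref{s4}. Section \ref{s5} discusses two other implementations, and Section \ref{s6} lists what remains open.

\paragraph{Notation}
Throughout, $n\ge2$, $1\le p\le n$, the matrix $A\in\Z^{n\times n}$ is nonsingular with $m$ nonzero entries, and $b\in\Z^n$ is nonzero. Fixed point data are brought to this form by scaling. We are given a bound $a$ on the absolute values of the entries of $A$ and $b$, a bound $\kappa\ge\|A\|\,\|A^{-1}\|$, and $\epsilon\in(0,1)$. The goal is a vector $x$ with
\begin{equation}\label{goal}
\|Ax-b\|\le\epsilon\|b\| .
\end{equation}
Unmarked norms are Euclidean or spectral, and $\log$ is to base $2$. Put $L=\log(na\kappa/\epsilon)$. The problem is called \emph{polynomially conditioned} if $L=O(\log n)$.

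Fix $\eta\in(0,1]$. The \emph{word length} is
\begin{equation}\label{word}
\ell=\Big\lceil C\Big(L+\log^2n+\frac{p^2}{n}\log^C(2p)\Big)\Big\rceil ,
\end{equation}
where $C$ is a sufficiently large constant depending only on $\eta$. Implied constants may depend on $\eta$, and $\Ot$ hides a constant power of $\log(n\ell)$. Time is counted in bit operations, with random access to memory and fast integer multiplication. Memory does not include the read-only input.

For $\theta\in\T=\mathbb R/\Z$, we write $|\theta|_\T$ for the distance to the nearest integer, and $\mathbf e(\theta)=\exp(2\pi i\theta)$.

\section{The Lifting Method}\label{s2}

Set
\[
R=2^\ell,\qquad M=I+RA .
\]
By the choice of $C$, the number $R$ exceeds any fixed power of $na\kappa/\epsilon$ that occurs below. We use this without further comment. Since $A$ is a nonzero integer matrix, $\|A^{-1}\|\le\kappa$. Hence
\begin{equation}\label{M}
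\|M^{-1}\|\le\frac{2\kappa}{R}\le1,\qquad \|M\|,\ \|M\|_\infty\le 1+Rna\le R^2,\qquad \det M\equiv1\pmod R .
\end{equation}
Thus $M/R$ is close to $A$ as a real matrix, while $M$ is the identity modulo $R$. The second property allows a system with matrix $M$ to be solved modulo $R^s$ one digit at a time, as in Algorithm \ref{a1}.

\begin{algorithm}[ht]
\caption{\Lift$(c,v,s)$, for $c\in\Z$ and $v\in\Z^n$}\label{a1}
\begin{algorithmic}[1]
\State write $c\bmod R^s=\sum_{i<s}c^{(i)}R^i$ with $0\le c^{(i)}<R$, and set $r_0:=0$
\For{$i=0,\dots,s-1$}
\State $z_i:=(r_i+c^{(i)}v)\bmod R$ \Comment{the digit $z_i\in\{0,\dots,R-1\}^n$ is emitted}
\State $r_{i+1}:=(r_i+c^{(i)}v-z_i)/R-Az_i$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Properties of \Lift]\label{thlift}
The vector $z=\sum_{i<s}R^iz_i$ is the unique solution modulo $R^s$ of $Mz\equiv cv\pmod{R^s}$. If $\|v\|_\infty\le R^3$, then $\|r_i\|_\infty\le R^4$ for all $i$.
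\end{thm}

\begin{proof}
Line 4 says that $Mz_i+Rr_{i+1}=r_i+c^{(i)}v$. Multiplying by $R^i$ and summing gives the congruence. Uniqueness holds because $\det M$ is odd. The bound follows by induction from
$\|r_{i+1}\|_\infty\le\|r_i\|_\infty/R+R^3+1+naR$.
\end{proof}

An iteration therefore needs one product with $A$ and $O(n\ell)$ bits of storage. However, the entries of $M^{-1}b$ can have denominators of about $n\ell$ bits. Recovering them by rational reconstruction, as in \cite{Dix}, takes a chain of order $n$ iterations, each depending on the previous one.

\section{Statement and Analysis of the Cooperative Lifting Method}\label{s3}

\subsection{The algorithm}

The parameters, whose constants have not been optimized, are
\[
k=\lceil n/p\rceil,\qquad h=R^{40k},\qquad Q=h^{14}=R^{560k},\qquad t=10(p+1).
\]
Agent $j$ draws $v_j$ uniformly from $\{0,\dots,R^3-1\}^n$, for $j=1,\dots,p$. Put $v_0=h^5b$ and $V=[v_0\ v_1\ \cdots\ v_p]$. Agent $1$ also handles the index $0$, and \Lift$(c,v_0,s)$ is always executed as \Lift$(ch^5,b,s)$.

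Call $c=(c_0,\dots,c_p)\in\Z^{p+1}$ a \emph{relation} if $M^{-1}Vc$ is an integer vector. The agents look for a relation with $c_0\neq0$ and $\|c\|_\infty\le h^4$. For such a relation, $Vc$ is very nearly a multiple of $b$, and $M^{-1}Vc$ is an integer vector with only $O(k)$ digits, which a short lifting can find. There are three steps.

\paragraph{$\bullet$ Exploration step.}
Agent $j$ generates the digits of the solution $z^{(j)}$ of $Mz^{(j)}\equiv v_j\pmod Q$. It discards each digit after use and retains only the numbers
\begin{equation}\label{F}
F_{ij}=u_i\t z^{(j)}\bmod Q,\qquad i=1,\dots,t .
\end{equation}
The \emph{test vectors} $u_i\in\Z^n$ are random, independent of $V$, and common to all agents. They are defined in Section \ref{stest}.

\paragraph{$\bullet$ Cooperation step.}
One agent reduces the lattice
\begin{equation}\label{lat}
\mathcal L=\{(y,h^7c):\ y\in\Z^t,\ c\in\Z^{p+1},\ y\equiv Fc\ (\mathrm{mod}\ Q)\},
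\quad\text{with basis}\quad
\begin{pmatrix}QI_t&F\\0&h^7I_{p+1}\end{pmatrix},
\end{equation}
and reads off $c$ from a short vector. The dimension of $\mathcal L$ is $11(p+1)$.

\paragraph{$\bullet$ Recovery step.}
Agent $j$ lifts $c_jv_j$ and keeps the four leading digits. The sum of these contributions gives the leading digits of $M^{-1}Vc$, and rescaling gives $x$.

\begin{algorithm}[ht]
\caption{cooperative lifting (\cLift) algorithm}\label{a2}
\begin{algorithmic}[1]
\State draw the test vectors and start the agents
\State {\bf agent $j$}: run \Lift$(1,v_j,560k)$ and accumulate column $j$ of $F$
\State Barrier
\State {\bf agent $1$}: reduce the basis \eqref{lat} by Theorem \ref{thred}, with $q=\lceil2/\eta\rceil$ \label{lred}
\State {\bf agent $1$}: pick a basis vector $(y,h^7c)$ of norm at most $h^{11}$ with $c_0\ne0$; fail if there is none \label{lpick}
\State {\bf agent $1$}: change the sign of $c$ if $c_0<0$; set $\gamma:=c_0h^5$ and $s:=\lceil\log_R\gamma\rceil$
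\State Barrier
\State {\bf agent $j$}: run \Lift$(c_j,v_j,s)$ and keep $\tilde z^{(j)}:=\sum_{i=s-4}^{s-1}R^iz_i$
\State Barrier
\State {\bf agent $1$}: $\tilde z:=\sum_{j=0}^p\tilde z^{(j)}$, reduced modulo $R^s$ to $[-R^s/2,R^s/2)^n$
\State {\bf agent $1$}: compute $x\in R^{-2}\Z^n$ with $\|x-R\tilde z/\gamma\|_\infty\le R^{-2}$
\State {\bf agent $1$}: return $x$ if \eqref{goal} holds, and fail otherwise
\end{algorithmic}
\end{algorithm}

\begin{thm}[Correctness of \cLift]\label{thcor}
For every input and every $1\le p\le n$, Algorithm \ref{a2} returns a vector satisfying \eqref{goal} with probability at least $3/4$. Otherwise it reports failure.
\end{thm}

Three facts are needed: a short relation exists, every short vector of $\mathcal L$ comes from a relation, and short vectors can be found quickly. They are established in the next three subsections, and the proof is completed in Section \ref{sproof}.

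\subsection{Existence of a short relation}

Consider the finite group $G=M^{-1}\Z^n/\Z^n\subset\T^n$. By \eqref{M}, its order $|\det M|$ is odd and at most $R^{2n}$. Its nonzero elements stay away from the origin:
\begin{equation}\label{sep}
\max_l|\xi_l|_\T\ge R^{-2}\qquad\text{for all }\xi\in G\setminus\{0\}.
\end{equation}
Indeed, $M$ maps the representative of $\xi$ in $[-1/2,1/2)^n$ to a nonzero integer vector, and $\|M\|_\infty\le R^2$.

Since $Q$ is a power of two, multiplication by $Q$ is an automorphism of $G$. For $v\in\Z^n$, let $\xi(v)$ be the element of $G$ with $Q\xi(v)\equiv-M^{-1}v$ modulo $\Z^n$. Then $\xi:\Z^n\to G$ is a surjective homomorphism with kernel $M\Z^n$. In particular, $c$ is a relation exactly when $\xi(Vc)=0$. Moreover,
\begin{equation}\label{key}
Mz\equiv v\pmod Q\quad\Longrightarrow\quad \xi(v)\equiv\frac{z-M^{-1}v}{Q}\pmod{\Z^n}.
\end{equation}
To see this, note that the last fraction equals $M^{-1}(Mz-v)/Q\in M^{-1}\Z^n$, and that $Q$ times it is congruent to $-M^{-1}v$. So a short lifting computes a very accurate real approximation $z/Q$ of $\xi(v)$.

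\begin{lem}[Short relation]\label{lrel}
With probability at least $0.89$, there is a relation $c$ with $c_0\neq0$ and $\|c\|_\infty\le2h^2$.
\end{lem}

\begin{proof}
The cells $M(w+[0,1)^n)$, $w\in\Z^n$, tile $\mathbb R^n$. Each contains exactly one integer point of every class modulo $M\Z^n$, and has diameter at most $R^2$ in the maximum norm. Except with probability $2n/R$, all integer points of the cell containing $v_j$ lie in $\{0,\dots,R^3-1\}^n$. Conditionally on that event, $\xi(v_j)$ is uniform in $G$. At a cost of $2np/R\le0.01$ in probability, we may therefore assume that $g_j=\xi(v_j)$, $1\le j\le p$, are independent and uniform.

Let $g_{p+1}$ be one more independent uniform element. Call an index $j$ \emph{free} if there is no identity $\sum_{i=1}^j\alpha_ig_i=0$ with integers $|\alpha_i|<h$ and $\alpha_j\ne0$. The sums $\sum_{j\text{ free}}\alpha_jg_j$ with $0\le\alpha_j<h$ are pairwise distinct. Hence the number of free indices is at most
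\[
\frac{\log|G|}{\log h}\le\frac{2n}{40k}\le\frac p{20}.
\]
The probability that $j$ is free does not increase with $j$, since a free index $j+1$ remains free when $g_1$ is deleted. So $p+1$ is free with probability at most $1/20$.

The same bound holds with $g_{p+1}$ replaced by $g_{p+1}+g_0$, where $g_0=\xi(v_0)$. With probability at least $0.9$ we thus have two identities
\[
\alpha g_{p+1}+\sum_{j=1}^p\alpha_jg_j=0,\qquad
\alpha'(g_{p+1}+g_0)+\sum_{j=1}^p\alpha'_jg_j=0,
\]
with $\alpha\alpha'\neq0$ and all coefficients below $h$ in absolute value. Eliminating $g_{p+1}$ gives the relation $c_0=\alpha\alpha'$, $c_j=\alpha\alpha'_j-\alpha'\alpha_j$.
\end{proof}

\subsection{The test vectors}\label{stest}

Dense test vectors would cost each agent about $np$ operations per iteration, and would bring back the term $n^2$ of \eqref{old}. We build them instead from a small common stock of vectors.

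Let $J=\lceil\log n\rceil+1$. Let $e_l$ be the $l$-th canonical vector of $\Z^n$ for $l\le n$, and put $e_l=0$ for $n<l\le2^J$. For $j=1,\dots,J$, the \emph{pool} $\mathcal P_j$ is a list of $2^{j+10}J$ independent vectors. Each is the sum of $2^{J-j}$ vectors $e_l$, with indices drawn independently and uniformly from $\{1,\dots,2^J\}$. Given the pools, the test vectors are independent copies of
\begin{equation}\label{u}
u=\sum_{j=1}^J\ \sum_{i=1}^{64\log h}g_{ji}P_{ji},
\end{equation}
where $P_{ji}$ is uniform in $\mathcal P_j$, $g_{ji}$ is uniform in $\{0,\dots,R^3-1\}$, and all choices are independent. Note that $u$ has nonnegative entries and $\|u\|_1\le64J2^JR^3\log h\le R^4$.

\begin{lem}[Small bias]\label{lbias}
With probability at least $0.99$, the pools are such that
\begin{equation}\label{bias}
|\E\,\mathbf e(u\t\xi)|\le1/h\qquad\text{for all }\xi\in G\setminus\{0\}.
\end{equation}
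\end{lem}

\begin{proof}
$\bullet$ [Isolation].
Let $\emptyset\ne S\subset S'\subset\{1,\dots,n\}$ with $|S'|\le2|S|$, and define $j\in\{1,\dots,J\}$ by $2^{j-2}<|S'|\le2^{j-1}$. Say that a member of $\mathcal P_j$ \emph{isolates} $(S,S')$ if exactly one of its drawn indices lies in $S'$, and this index lies in $S$. This has probability
\[
2^{-j}|S|\,(1-2^{-J}|S'|)^{2^{J-j}-1}\ge2^{-j}|S|\,(1-2^{-j}|S'|)\ge\tfrac1{16}.
\]
By Chernoff's bound, at least a fraction $1/32$ of $\mathcal P_j$ isolates the pair, except with probability $\exp(-2^{j+3}J)$. There are at most $(2n+1)^{2^{j-1}}\le\exp(2^{j-1}J)$ pairs with a given $j$. So with probability at least $0.99$, every pair is isolated by at least a fraction $1/32$ of its pool. Assume this from now on.

\noindent$\bullet$ [Bias].
Let $\xi\in G\setminus\{0\}$. Put $\tau_i=R^{-2}2^{-iJ}$ and $S_i=\{l:|\xi_l|_\T\ge\tau_i\}$. These sets increase with $i$, and $S_0\ne\emptyset$ by \eqref{sep}. Since $2^J>n$, some $i<J$ has $|S_{i+1}|\le2|S_i|$. If $P\in\mathcal P_j$ isolates $(S_i,S_{i+1})$, then
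\[
|P\t\xi|_\T\ge\tau_i-2^{J-1}\tau_{i+1}=\tau_i/2\ge R^{-3},
\]
because $\ell\ge J^2$. For such a $P$, summing a geometric series gives
$|\E_g\,\mathbf e(gP\t\xi)|\le(2R^3|P\t\xi|_\T)^{-1}\le1/2$.
Each term of \eqref{u} taken from this pool therefore contributes a factor of modulus at most $1-1/64$ to $\E\,\mathbf e(u\t\xi)$. Finally, $(1-1/64)^{64\log h}\le1/h$.
\end{proof}

\begin{lem}[Short vectors are relations]\label{lsound}
Fix $V$ and pools satisfying \eqref{bias}. With probability at least $0.99$, for every $(y,h^7c)\in\mathcal L$ of norm at most $h^{11}$, the vector $c$ is a relation.
\end{lem}

\begin{proof}
Such a vector has $\|c\|_\infty\le h^4$. Apply \eqref{key} to $v=Vc$ and $z=\sum_jc_jz^{(j)}$. By \eqref{F}, $y_i\equiv u_i\t z\pmod Q$. Since $\|u_i\|\le h$, $\|M^{-1}\|\le1$ and $\|v_j\|\le h^6$, we get
\[
|u_i\t\xi(Vc)|_\T\le\frac{|y_i|+|u_i\t M^{-1}Vc|}{Q}\le\frac{(p+2)h^{11}}{h^{14}}\le\frac1{2h},\qquad i=1,\dots,t.
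\]
Say that $\xi\in G$ \emph{passes} the test $u$ if $|u\t\xi|_\T\le1/(2h)$. It suffices to bound the probability that some nonzero element of $X=\{\xi(Vc):\|c\|_\infty\le h^4\}$ passes all $t$ tests.

\noindent$\bullet$ [Order at least $h$].
The function $\Phi(\theta)=|h^{-1}\sum_{l=0}^{h-1}\mathbf e(l\theta)|^2$ is at least $4/\pi^2>1/3$ when $|\theta|_\T\le1/(2h)$. Expanding the square and applying \eqref{bias} to the nonzero elements $l\xi$, $0<|l|<h$, gives $\E\,\Phi(u\t\xi)\le2/h$. So $\xi$ passes one test with probability at most $6/h\le h^{-1/2}$. These elements contribute at most
\[
|X|\,h^{-t/2}\le(3h^4)^{p+1}h^{-5(p+1)}=(3/h)^{p+1}<0.005 .
\]

\noindent$\bullet$ [Order $o$ with $2\le o<h$].
Now $u\t\xi$ is a multiple of $1/o$, so passing means that $u\t\xi=0$ in $\T$. This has probability
\[
\frac1o\sum_{l=0}^{o-1}\E\,\mathbf e(lu\t\xi)\le\frac1o+\frac1h\le o^{-1/2}.
\]
The set $X$ lies in a finite abelian group with $p+1$ generators, and such a group has at most $o^{p+1}$ elements of order $o$. These elements contribute at most
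$\sum_{o\ge2}o^{-4(p+1)}\le\sum_{o\ge2}o^{-8}<0.005$.
\end{proof}

\subsection{Reduction of the lattice}

Write a nonsingular matrix $B=[b_1\ \cdots\ b_d]$ as $B=OT$, with $O$ orthogonal and $T$ upper triangular with positive diagonal. Thus $T_{ll}$ is the distance from $b_l$ to the span of the preceding columns. The \emph{profile} of $B$ is the sequence $\phi_l=\ln T_{ll}$. We say that $B$ has \emph{drop at most $\delta$} if $\phi_l\le\phi_j+\delta$ whenever $l<j$. It is \emph{size-reduced} if $|T_{lj}|\le T_{ll}$ whenever $l<j$. In that case
\begin{equation}\label{size}
\|b_j\|\le\sqrt d\,\max_{l\le j}e^{\phi_l},\qquad \|B^{-1}\|\le d\,2^d\,e^{-\min_l\phi_l}.
\end{equation}

\begin{thm}[Lattice reduction]\label{thred}
Fix an integer $q\ge1$. Let $B\in\Z^{d\times d}$ satisfy $\|B\|,\|B^{-1}\|\le2^\beta$, where $\beta\ge d\ge2$. A size-reduced basis of $B\Z^d$ with drop $O(d\log^qd)$ can be computed deterministically in $d^{3+2/q}\beta\log^{O(1)}\beta$ bit operations and $d^2\beta\log^{O(1)}\beta$ bits of memory.
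\end{thm}

The LLL algorithm \cite{LLL} would suffice for a polynomial bound. The sharper cost is what produces the term $np^{2+\eta}$ in \eqref{new}. The procedure below combines the recursion of Neumaier and Stehl\'e \cite{NS} with the alternating sweeps of Villard \cite{Vil}. Its analysis as a diffusion follows Hanrot, Pujol and Stehl\'e \cite{HPS}, and its precision is tied to the condition number as in the heuristic analysis of Kirchner, Espitau and Fouque \cite{KEF}. Since we need control of the whole profile and of the memory, we give a proof. It rests on the following lemma.

\begin{lem}\label{lmass}
Let $\phi$ and $\phi'$ be the profiles of two bases of one lattice, the second with drop at most $\delta$. If $0<\theta\delta\le1$, then
$\sum_le^{\theta\phi'_l}\le(1+\theta^2\delta^2)\sum_le^{\theta\phi_l}$.
\end{lem}

\begin{proof}
Let $D(j)$ be the sum of the $j$ smallest $\phi_l$, and let $D'(j)=\phi'_1+\dots+\phi'_j$. Any sublattice of rank $j$ has a basis whose coordinates in the first basis are in echelon form, with last nonzero positions $l_1<\dots<l_j$. Its $i$-th vector is at distance at least $e^{\phi_{l_i}}$ from the span of the earlier ones, so its determinant is at least $e^{D(j)}$. Hence $D\le D'$, with equality at both ends.

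Let $\bar\phi$ be the sequence of slopes of the greatest convex minorant of $D'$. Since $D$ is convex, it lies below this minorant. This means that $\phi$ majorizes $\bar\phi$, and Karamata's inequality gives $\sum e^{\theta\bar\phi_l}\le\sum e^{\theta\phi_l}$.

Consider a maximal run of indices on which $\bar\phi$ has a constant value $\mu$. On this run $\phi'$ has mean $\mu$, its first value is at least $\mu$, and its last value is at most $\mu$. The bound on the drop then gives $|\phi'_l-\mu|\le\delta$ throughout the run. Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to $y=\theta(\phi'_l-\mu)$, and sum over each run.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thred}]
Put $\rho=2\lceil d^{1/q}\rceil$ and $d_i=2(\rho/2)^i$, so that $d\le d_q=O(d)$. Put also
\[
\lambda=\ln(18\rho^2d_q),\qquad\delta_0=1,\qquad\delta_i=4\rho\lambda(\delta_{i-1}+1)+1 .
\]
Then $\delta_q=O(d\log^qd)$. We construct procedures $\Red_0,\dots,\Red_q$. The input of $\Red_i$ is an integer basis of dimension at most $d_i$, whose norm and inverse norm are $2^{O(\beta)}$, and a tolerance $\zeta$ with $\beta^{-O(1)}\le\zeta\le1$. It returns a unimodular matrix transforming the input into a size-reduced basis such that
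\begin{itemize}
\item[(a)] the drop is at most $\delta_i$;
\item[(b)] the new profile lies in $[\min\phi-\zeta,\ \max\phi+\zeta]$, where $\phi$ is the input profile.
\end{itemize}
The implied constants may change from one level to the next, which is harmless because $q$ is fixed.

\noindent$\bullet$ [The base case].
In dimension one there is nothing to do. In dimension two, a Gauss-reduced basis and the transformation leading to it can be computed in $\beta\log^{O(1)}\beta$ bit operations \cite{Sch}. Its drop is at most $\ln(2/\sqrt3)$. Its first vector is a shortest one, so $\min\phi\le\phi'_1\le\phi_1$. Together with $\phi'_1+\phi'_2=\phi_1+\phi_2$, this gives (b).

\noindent$\bullet$ [The recursion].
For $i\ge1$, cut the indices into consecutive segments $I_1,\dots,I_\rho$ of length $d_{i-1}/2$, the last ones being shorter or empty if necessary. Put $I_0=I_{\rho+1}=\emptyset$. For $0\le\nu\le\rho$, \emph{window} $\nu$ is $I_\nu\cup I_{\nu+1}$. The windows of either parity partition the indices.

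The procedure $\Red_i$ makes $N=O(\rho^2\lambda\log\beta)$ sweeps. Sweep $\tau$ treats the nonempty windows with $\nu\equiv\tau\pmod2$. It approximates the diagonal block $T_\nu$ of $T$ belonging to each such window, and scales the approximation to an integer matrix. It calls $\Red_{i-1}$ on this matrix with tolerance $\zeta/(3N)$, and applies the resulting transformation $W_\nu$ to the columns of the window. It then size-reduces the whole basis, which does not change the profile.

\noindent$\bullet$ [Precision].
The current basis is kept exactly. Suppose that its norm and inverse norm are $2^{O(\beta)}$. By the standard error analysis of Cholesky factorization \cite[Ch.~10]{Hig}, $O(d_i^3)$ operations on $O(\beta)$-bit numbers give $T$ to within $2^{-C'\beta}$, for any prescribed constant $C'$. The computed block is then $(I+\Gamma)T_\nu$ with $\|\Gamma\|\le\zeta/(6N)$. Multiplication by $I+\Gamma$ changes all distances by a factor between $1-\|\Gamma\|$ and $1+\|\Gamma\|$. It therefore changes the profile of $T_\nu W$ by at most $\zeta/(3N)$, for every unimodular $W$. The new profile on the window is the profile of $T_\nu W_\nu$. We conclude that, in each treated window,
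\begin{equation}\label{win}
\begin{gathered}
\text{the new profile has drop at most }\delta:=\delta_{i-1}+1,\\
\text{and lies within $\zeta/N$ of the interval spanned by the old one.}
\end{gathered}
\end{equation}
This proves (b).

By \eqref{size} and property (b) of $\Red_{i-1}$, the matrices $W_\nu$ and $W_\nu^{-1}$ have norm $2^{O(\beta)}$. So do the transformed basis and its inverse. To size-reduce this basis, let $U$ be its triangular factor with each row divided by its diagonal entry. Compute a unit upper triangular $\tilde U$ within $2^{-C''\beta}$ of $U$. Define a unit upper triangular integer matrix $Z$ by back substitution, taking for $-Z_{lj}$ an integer nearest to $\sum_{l'>l}\tilde U_{ll'}Z_{l'j}$. The off-diagonal entries of $\tilde UZ$ are at most $1/2$ in absolute value. Hence $Z=\tilde U^{-1}(\tilde UZ)$ has norm $2^{O(\beta)}$, with a constant independent of $C''$. For large $C''$, the off-diagonal entries of $UZ$ are thus at most $1$, and multiplication by $Z$ size-reduces the basis.

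By \eqref{size} and \eqref{win}, the basis and its inverse satisfy the same bound $2^{O(\beta)}$ after every sweep, and so does the accumulated transformation. The lengths of the numbers therefore do not grow from sweep to sweep.

\noindent$\bullet$ [Proof of (a)].
Let $\phi(\tau)$ be the profile after sweep $\tau$. Fix an index $j$ and put $\sigma=\phi_j(N)+1$. Define markers backwards in time: $f(N)=j$, and $f(\tau-1)$ minimizes $\phi(\tau-1)$ over the window of sweep $\tau$ that contains $f(\tau)$. By \eqref{win}, $\phi_{f(\tau)}(\tau)\le\sigma$ for all $\tau$. Let
\[
E(\tau)=\max_{l\le f(\tau)}\phi_l(\tau)-\sigma .
\]
Then $E(0)=O(\beta)$, and it suffices to show that $E(N)\le4\rho\lambda\delta$.

Take $\theta>0$ with $y:=\theta\delta\le1/(4\rho)$. At time $\tau$, give index $l$ the mass $e^{\theta(\phi_l(\tau)-\sigma)}$ if $l\le f(\tau)$, and mass zero otherwise. Give window $\nu$ the weight $w_\nu=2\rho^2-\nu^2\in[\rho^2,2\rho^2]$. Let $\Psi(\tau)$ be the sum of weight times mass over the windows with the parity of $\tau+1$. We follow the windows of sweep $\tau$ from time $\tau-1$ to time $\tau$.

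Windows to the right of the marked one have mass zero at both times. In the marked window, each index has mass at most $e^y\le2$ at time $\tau$, by \eqref{win}. This window contributes at most $4\rho^2d_q$ to $\Psi(\tau)$.

Now let $\nu$ be a window to the left of the marked one. By Lemma \ref{lmass}, its mass grows by a factor at most $1+y^2$. If $\nu\ge1$, its two segments have equal length. By \eqref{win}, the left segment then carries at most a fraction $e^y/(1+e^y)\le\frac12+\frac y4$ of the new mass. In $\Psi(\tau)$ the left segment has weight $w_{\nu-1}$ and the right segment has weight $w_{\nu+1}$. The average weight is thus at most
\[
\tfrac12(w_{\nu-1}+w_{\nu+1})+\tfrac y4(w_{\nu-1}-w_{\nu+1})=w_\nu-1+\nu y\le w_\nu-\tfrac34 .
\]
If $\nu=0$, the new weight is $w_1=w_0-1$, so the same bound holds. Since
$(1+y^2)(w_\nu-\frac34)\le w_\nu-\frac58\le(1-\frac1{4\rho^2})w_\nu$, we obtain
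\begin{equation}\label{contr}
\Psi(\tau)\le\Big(1-\frac1{4\rho^2}\Big)\Psi(\tau-1)+4\rho^2d_q .
\end{equation}

Suppose that $E\le\Delta$ at some time, where $\Delta\ge8\rho\lambda\delta$. Then $\theta=2\lambda/\Delta$ is admissible. We always have $\rho^2e^{\theta E}\le\Psi\le2\rho^2d_qe^{\theta E}$. After $\lceil8\rho^2\lambda\rceil$ or more further sweeps, \eqref{contr} gives
\[
e^{\theta E}\le2d_q+16\rho^2d_q\le e^\lambda,
\]
that is, $E\le\Delta/2$. Start with $\Delta$ equal to $8\rho\lambda\delta$ times a suitable power of two. After $O(\log\beta)$ such stages we have $E\le4\rho\lambda\delta$, which proves (a).

\noindent$\bullet$ [Cost].
Up to powers of $\log\beta$, the procedure $\Red_i$ makes $O(\rho^3)$ calls to $\Red_{i-1}$ and spends $O(\rho^2d_i^3\beta)$ bit operations itself. By induction its cost is $\rho^{3i+2}\beta\log^{O(1)}\beta$, and $\rho^{3q+2}=O(d^{3+2/q})$. Each of the $q+1$ levels stores $O(d^2)$ numbers of $O(\beta)$ bits, besides the workspace for arithmetic.
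\end{proof}

\subsection{Proof of Theorem \ref{thcor}}\label{sproof}

The conclusions of Lemmas \ref{lrel}, \ref{lbias} and \ref{lsound} hold together with probability at least $0.87$. We show that the algorithm then succeeds.

\noindent$\bullet$ [Line \ref{lpick} finds a relation].
Let $c^*$ be the relation of Lemma \ref{lrel}, and put $y^*_i=u_i\t M^{-1}Vc^*$. The integer vector $M^{-1}Vc^*$ is congruent to $\sum_jc^*_jz^{(j)}$ modulo $Q$, so $(y^*,h^7c^*)\in\mathcal L$. Its entries are at most $2(p+1)h^9$ in absolute value, so its norm is at most $h^{10}$.

The basis \eqref{lat} has dimension $d=11(p+1)$, norm at most $dQ$, and inverse norm at most $d$. By \eqref{word}, $\log h=40k\ell\ge40Cp\log^C(2p)$. So Theorem \ref{thred} applies with $\beta=15\log h$, and the resulting drop $\delta$ satisfies $\sqrt d\,e^\delta\le h$.

Expand $(y^*,h^7c^*)$ in the reduced basis, and let $j$ be the position of the last nonzero coefficient. Then $e^{\phi_j}\le h^{10}$. By \eqref{size}, the first $j$ basis vectors have norm at most $\sqrt d\,e^\delta h^{10}\le h^{11}$. Since $c^*_0\neq0$, one of them has $c_0\neq0$. So line \ref{lpick} does not fail, and by Lemma \ref{lsound} the chosen $c$ is a relation.

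\noindent$\bullet$ [The output is accurate].
We have $\|c\|_\infty\le h^4$ and $h^5\le\gamma\le h^9$, so $200k\le s\le360k$. Write $Vc=\gamma b+w$. Then
$\|w\|\le p\sqrt n\,h^4R^3\le\gamma R^{-2}$. By \eqref{M}, the integer vector $\bar z=M^{-1}Vc$ satisfies
\[
\|\bar z\|\le\frac{4\kappa\gamma\|b\|}{R}\le\frac\gamma4\le\frac{R^s}4 .
\]
By Theorem \ref{thlift}, the complete outputs of the $p+1$ liftings in the recovery step add up to $\bar z$ modulo $R^s$. The discarded digits add up to less than $(p+1)R^{s-4}<R^s/4$ in each coordinate. Since $R^s<R\gamma$, it follows that
\[
\|\tilde z-\bar z\|_\infty\le(p+1)R^{s-4}\le(p+1)\gamma R^{-3}.
\]
Hence $\|x-R\bar z/\gamma\|_\infty\le(p+2)R^{-2}$. Finally, $RA\bar z=M\bar z-\bar z=\gamma b+w-\bar z$, so
\[
\|Ax-b\|\le\frac{\|w\|+\|\bar z\|}{\gamma}+\|A\|\sqrt n\,\frac{p+2}{R^2}
\le\frac{4\kappa\|b\|}{R}+\frac{1+an^{3/2}(p+2)}{R^2}\le\epsilon\|b\| .
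\]
The last line of the algorithm ensures that no incorrect vector is ever returned. \qed

\section{Computational complexity}\label{s4}

The \emph{multithread execution time} is the sum, over the phases separated by barriers, of the largest number of bit operations performed by one agent in that phase. Table \ref{tab} lists the contributions. Its double lines are the three barriers.

\begin{table}[ht]
\centering
\caption{Bit operations in a run of \cLift, up to powers of $\log(n\ell)$}\label{tab}
\medskip
\begin{tabular}{|l|l|c|}
\hline
Operation & Carried out by & Cost for one agent\\
\hline
Drawing the test vectors & agent $1$, before the others start & $n\ell^2$\\
First lifting & every agent & $mn\ell/p$\\
Accumulating a column of $F$ & every agent & $n^2\ell^2/p$\\
\hline\hline
Lattice reduction & agent $1$ & $np^{2+\eta}\ell$\\
\hline\hline
Second lifting & every agent & $mn\ell/p$\\
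\hline\hline
Sum, rescaling and check & agent $1$ & $(np+m)\ell$\\
\hline
\end{tabular}
\end{table}

\begin{thm}[Worst-case multithread execution time in finite precision]\label{main}
Let $A$ be nonsingular, let $1\le p\le n$, and let $\ell$ be given by \eqref{word}. With $p$ agents and three barriers, \cLift\ achieves \eqref{goal} with probability at least $3/4$, in multithread execution time
\begin{equation}\label{time}
\Ot\Big(\Big(\frac{(m+n\ell)\,n}{p}+np^{2+\eta}\Big)\,\ell\Big).
\end{equation}
Each agent uses $A$ only in $O(n/p)$ products with vectors of $O(\ell)$-bit integers. The total memory is $\Ot(np\ell+n\ell^2)$ bits.

In particular, if the problem is polynomially conditioned and $p\le\sqrt n$, then $\ell=\log^{O(1)}n$, the time is $\Ot(mn/p+np^{2+\eta})$, and the total memory is $\Ot(np)$ bits.
\end{thm}

\begin{proof}
Correctness is Theorem \ref{thcor}, so it remains to justify Table \ref{tab} and the memory bound. Note that $m\ge n$ and $pk\le2n$.

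Each lifting has $O(k)$ iterations. By Theorem \ref{thlift}, an iteration takes $\Ot(m\ell)$ bit operations and $\Ot(n\ell)$ bits of memory.

The test vectors are stored in the form \eqref{u}. The pools consist of $O(n\log^2n)$ indices, and the $t$ test vectors have $64tJ\log h=O(n\ell\log n)$ terms in all. To apply them to a digit $z_l$, an agent first computes $P\t z_l$ for every member $P$ of every pool, and then forms the $t$ combinations. Drawing the test vectors, storing them, and applying them once each cost $\Ot(n\ell^2)$. The numbers $u_i\t z_l$ lie in $[0,R^5]$, so adding $R^lu_i\t z_l$ to the running sum for $F_{ij}$ changes only its leading $O(\ell)$ bits. A column of $F$ has $t\log Q=O(n\ell)$ bits.

Theorem \ref{thred} is applied with $d=O(p)$, $\beta=O(n\ell/p)$ and $2/q\le\eta$. It takes $\Ot(np^{2+\eta}\ell)$ bit operations and $\Ot(np\ell)$ bits.

In the last phase the common factor $R^{s-4}$ is left implicit, and the scalar $R^{s-3}/\gamma$ is computed once to $O(\ell)$ bits. All vectors then have $O(\ell)$-bit entries.
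\end{proof}

In the corollaries of this section and the next, the problem is assumed to be polynomially conditioned.

\begin{cor}[Multithread gain]\label{c1}
If $p\le\min\{n^{1/2},m^{1/(3+\eta)}\}$, the execution time with three barriers is $\Ot(mn/p)$. For dense matrices this covers every $p\le\sqrt n$.
\end{cor}

\begin{proof}
The hypothesis gives $np^{2+\eta}\le mn/p$.
\end{proof}

In this range the agents divide the bound of \cite{Kel} by their number, up to logarithmic factors.

\begin{cor}[Choice of the number of agents]\label{c2}
With $p=\lfloor\min\{n^{1/2},m^{1/3}\}\rfloor$ agents and three barriers, the execution time is
$\Ot(m\sqrt n+n\,m^{2/3+\eta})$. For $m=O(n)$ it is $\Ot(n^{5/3+\eta})$.
\end{cor}

\begin{proof}
For this $p$ we have $mn/p=O(m\sqrt n+nm^{2/3})$ and $np^{2+\eta}\le nm^{2/3+\eta}$.
\end{proof}

By comparison, the count \eqref{old} never falls below $6n^2$, however sparse the matrix and however many agents are used.

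\section{Discussion of other implementations}\label{s5}

When more than $\sqrt n$ threads are available, they can share the rows of each product, at the price of more barriers.

\begin{cor}[Dense matrices, many threads]\label{c3}
For $\sqrt n\le p\le n$, a dense system can be solved by $p$ threads in time $\Ot(n^3/p)$, with $O(n^{1/2+\eta})$ barriers and $\Ot(n^{3/2})$ bits of memory in all.
\end{cor}

\begin{proof}
Run \cLift\ with $p'=\lfloor n^{1/(2+\eta)}\rfloor$ agents in lockstep, and let each thread compute at most $\lceil n/p\rceil$ rows of every product. There are $O(n/p')$ iterations, each with two barriers and time $\Ot(p'n^2/p)$. The remaining work is $\Ot(n^2)$, and $n^2\le n^3/p$.
\end{proof}

Together, Corollaries \ref{c1} and \ref{c3} show that the bound \eqref{old} holds in bit operations for every $p\le n$, up to logarithmic factors and with $\Ot(n)$ bits of memory per thread. This includes the value $n^{7/3}$ at $p=n^{2/3}$. The gain in Corollary \ref{c3} lies in the barriers: sharing the rows of a single lifting would give the same time with order $n$ barriers.

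At the other extreme, one processor can simulate all the agents while the entries of $A$ are read repeatedly from external storage, in any order.

\begin{cor}[Passes and memory]\label{c4}
Let $1\le K\le n$. The system can be solved in $O(K)$ passes over $A$
\begin{itemize}
\item with $\Ot(n^2/K+n^3/K^3)$ bits of memory in polynomial time, the time being $\Ot(mn)$ if $K\ge n^{1/2+\eta}$;
\item with $\Ot(n^2/K)$ bits of memory if the time is not restricted.
\end{itemize}
\end{cor}

\begin{proof}
Take $p=\lceil n/K\rceil$ and run the liftings in lockstep. One pass supplies the $p+1$ products of an iteration. Since $\ell=\Ot(1+p^2/n)$, the memory bound of Theorem \ref{main} is $\Ot(np+p^3)$. If $K\ge n^{1/2+\eta}$, then $\ell=\Ot(1)$ and $p^{2+\eta}=O(n)$, so the work of all agents together is $\Ot(mn)$.

For the second statement, replace lines \ref{lred} and \ref{lpick} by a search through all $c$ with $c_0\ne0$ and $\|c\|_\infty\le2h^2$. For each $c$, let $y$ consist of the residues of $Fc$ modulo $Q$ of least absolute value, and stop when $\|(y,h^7c)\|\le h^{11}$. By Section \ref{sproof}, $c^*$ passes this test, and any $c$ that passes it is a relation. The term $p^2/n$ in \eqref{word} was used only for lattice reduction and can now be dropped. The memory becomes $\Ot(np)$.
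\end{proof}

\section{Concluding Remarks}\label{s6}

For up to $\sqrt n$ agents, the two resources that characterize \cCG, namely $O(n/p)$ products and nearly linear memory per agent, can be had in finite precision, for arbitrary polynomially conditioned matrices, and with three barriers. The result is theoretical. Its constants are large, the products with the integer matrix $A$ must be computed exactly on $O(\ell)$-bit words, and no experiments are reported.

Two questions remain open. First, beyond $p=\sqrt n$ the approximation factor of lattice reduction leads to words of about $p^2/n$ bits. These are still shorter than the $n/p$ bits of the block Krylov methods as long as $p$ is well below $n^{2/3}$. But we do not obtain \eqref{new} in that range, and in particular we do not obtain time $n^{7/3}$ for dense matrices with three barriers. Second, the reduction is left to a single agent. A faster reduction would extend Corollary \ref{c1} beyond $p\approx m^{1/3}$ and lower the exponent $5/3$.

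\begin{thebibliography}{99}

\bibitem{BBNP} A.~Bhaya, P.-A.~Bliman, G.~Niedu and F.~Pazos, A cooperative conjugate gradient method for linear systems permitting multithread implementation of low complexity, arXiv:1204.0069, 2012.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth, The gradient complexity of linear regression, COLT 2020; arXiv:1911.02212.

\bibitem{BS} C.~Bright and A.~Storjohann, Vector rational number reconstruction, ISSAC 2011.

\bibitem{Cop} D.~Coppersmith, Solving homogeneous linear equations over $GF(2)$ via block Wiedemann algorithm, \emph{Math. Comp.} 62 (1994), 333--350.

\bibitem{Dix} J.~D.~Dixon, Exact solution of linear equations using $p$-adic expansions, \emph{Numer. Math.} 40 (1982), 137--141.

\bibitem{HPS} G.~Hanrot, X.~Pujol and D.~Stehl\'e, Analyzing blockwise lattice algorithms using dynamical systems, CRYPTO 2011.

\bibitem{Hig} N.~J.~Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

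\bibitem{Kal} E.~Kaltofen, Analysis of Coppersmith's block Wiedemann algorithm for the parallel solution of sparse linear systems, \emph{Math. Comp.} 64 (1995), 777--806.

\bibitem{Kel} J.~A.~Kelner, Solving linear systems in $\Ot(mn\log\frac\kappa\epsilon)$ bit operations, arXiv:2609.38101, 2026.

\bibitem{KEF} P.~Kirchner, T.~Espitau and P.-A.~Fouque, Towards faster polynomial-time lattice reduction, CRYPTO 2021.

\bibitem{LLL} A.~K.~Lenstra, H.~W.~Lenstra and L.~Lov\'asz, Factoring polynomials with rational coefficients, \emph{Math. Ann.} 261 (1982), 515--534.

\bibitem{NN} J.~Naor and M.~Naor, Small-bias probability spaces: efficient constructions and applications, \emph{SIAM J. Comput.} 22 (1993), 838--856.

\bibitem{NS} A.~Neumaier and D.~Stehl\'e, Faster LLL-type reduction of lattice bases, ISSAC 2016.

\bibitem{Nie} Z.~Nie, Matrix anti-concentration inequalities with applications, STOC 2022.

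\bibitem{OL} D.~P.~O'Leary, The block conjugate gradient algorithm and related methods, \emph{Linear Algebra Appl.} 29 (1980), 293--322.

\bibitem{PR} V.~Pan and J.~Reif, Efficient parallel solution of linear systems, STOC 1985.

\bibitem{PV} R.~Peng and S.~Vempala, Solving sparse linear systems faster than matrix multiplication, SODA 2021; arXiv:2007.10254.

\bibitem{Reg} O.~Regev, An efficient quantum factoring algorithm, arXiv:2308.06572, 2023.

\bibitem{Sch} A.~Sch\"onhage, Fast reduction and composition of binary quadratic forms, ISSAC 1991.

\bibitem{Vil} G.~Villard, Parallel lattice basis reduction, ISSAC 1992.

\end{thebibliography}

\end{document}
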